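# Sparse Greedy Gaussian Process Classification with Evidence Guarantees, and a Deterministic Cutting-Plane Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse greedy Gaussian process (GP) classifiers build a Gaussian approximation from a few training points by rank-one updates. A PAC-Bayesian bound can certify the outcome afterwards, but does not say whether a small active set or a good bound will be reached. We give a deterministic variant of the informative vector machine, with new site updates, for which both are controlled by the negative log evidence $F$ of the *exact* Bayesian model, with probit noise or without noise. For every kernel and every sample of size $n$ with $F<\infty$, it stops after $O(F)$ rank-one updates and $O(nF^2)$ arithmetic operations. For i.i.d. data from any distribution, its generalisation error is $O((F+\log(1/\delta))/n)$ with probability $1-\delta$. Used on-line, it makes $O(F)$ mistakes.

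In $\mathbb R^d$ the same procedure is a cutting-plane method. If a convex set contains a ball of radius $r$ centred within distance $R\ge r$ of the origin, it finds a point of the set with $N=O(d\log(1+R^2/(dr^2)))$ separation queries and $O(d^2N)$ operations. As far as we know, optimal query complexity at this cost was previously available only through randomisation and fast matrix multiplication. Operations are counted in exact real arithmetic, and the constants are universal but large.

**Keywords:** Gaussian Processes, Sparse Approximations, Informative Vector Machine, PAC-Bayesian Framework, Mistake Bounds, Cutting-Plane Methods.

## 1. Introduction

Exact Bayesian GP classification has simple distribution-free guarantees. Let $Z$ be the evidence (marginal likelihood) of the observed labels, and let $F=-\log Z$. The Bayes voting rule makes at most $F/\log 2$ mistakes when it predicts the labels in sequence. In the noise-free model, the PAC-Bayesian theorem bounds the error of the posterior Gibbs classifier by roughly $F/n$. Both statements concern a posterior which is expensive to compute.

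Seeger (2002) showed that the PAC-Bayesian bound can be evaluated in closed form for any Gaussian approximation to this posterior. His best bounds came from the cheapest method he considered, the sparse greedy scheme known as the *informative vector machine* (IVM; Lawrence, Seeger and Herbrich, 2003). It includes $k$ points one after another, at a total cost of $O(nk^2)$. The value $k=n/10$ was fixed in advance, and an automatic choice of $k$ and the refinement of sites already included were left for later work. His experiments raise a basic question:

> Whenever exact Bayesian inference explains the labels well, can a short greedy sequence of rank-one updates achieve guarantees of the same order?

We show that it can. The number of updates, including all revisions of earlier sites, is at most a constant times $F$. It has no further dependence on the sample size, the dimension, the margin or the conditioning of the kernel matrix. Our method keeps the covariance representation of the IVM and its cost per update, but replaces moment matching by a different rule. We prove nothing about the unmodified IVM.

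The question is also of interest outside learning theory. For a linear kernel, it asks for a cutting-plane method with the query complexity of the centre-of-gravity method and steps as cheap as those of the ellipsoid method. Jiang, Lee, Song and Wong (2020) achieved this combination by a randomised data structure built on fast rectangular matrix multiplication. We obtain it deterministically, from matrix-vector products and the Sherman–Morrison formula.

The rest of this section fixes the model and recalls the PAC-Bayesian theorem. Section 2 describes the method and states the main result, which is proved in Appendix A. Section 3 applies it to GP classification, on-line prediction and convex feasibility. Section 4 compares the results with earlier work, and Section 5 discusses their limits. Appendix B collects the notation.

### 1.1 The Model. Evidence and Version Space

We are given a sample $S=\{(x_i,t_i)\mid i=1,\dots,n\}$ with $t_i\in\{-1,+1\}$. The latent function $y(\cdot)$ has a zero-mean GP prior with kernel $K$. The model for the labels is $t_i=\operatorname{sgn}(y(x_i)+s\xi_i)$, where the $\xi_i$ are independent standard normal variables. This is probit noise if $s>0$, and the noise-free model if $s=0$. We never assume that the data follow the model.

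Choose finite-dimensional vectors $\phi_i$ with $\phi_i^T\phi_j=K(x_i,x_j)$, and put
$$v_i=(t_i\phi_i,\ s\,e_i),\qquad \mathcal V_S=\{v_1,\dots,v_n\},$$
where $e_i$ is the $i$-th unit vector of $\mathbb R^n$. With $P=N(0,I)$, the evidence is
$$Z=\Pr_{w\sim P}\{v_i^Tw>0\ \text{ for all } i\},\qquad F=-\log Z. \tag{1}$$
The event in (1) is the *version space*, and the exact posterior is $P$ conditioned on it. We always have $F\ge\log 2$. Moreover, $F<\infty$ if $s>0$ or if the sample is separable.

### 1.2 A Complexity Measure for Gaussian Approximations

In $\mathbb R^d$, the relative entropy of a Gaussian with respect to $P$ is
$$\mathrm D[N(m,C)\,\|\,P]=\tfrac12\left(\operatorname{tr}C-d-\log|C|+\|m\|^2\right). \tag{2}$$
For a set $\mathcal V$ of non-zero vectors in $\mathbb R^d$, define
$$\Gamma(\mathcal V)=\inf\left\{\mathrm D[N(m,C)\,\|\,P]\ :\ C\succ0,\ \ v^Tm\ge\sqrt{v^TCv}\ \text{ for all } v\in\mathcal V\right\}.$$
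This is the least relative entropy of a Gaussian under which every margin is at least one standard deviation. Constraints of this form appear in confidence-weighted learning (Crammer, Dredze and Pereira, 2008).

**Lemma 1**

1. *If $F<\infty$, then $\Gamma(\mathcal V_S)\le F$.*
2. *If a unit vector $w_*\in\mathbb R^d$ satisfies $v^Tw_*\ge\gamma\|v\|$ for all $v\in\mathcal V$, where $\gamma>0$, then*
$$\Gamma(\mathcal V)\le\frac d2\log\Big(1+\frac1{d\gamma^2}\Big)\le\frac1{2\gamma^2}.$$

**Proof** The exact posterior has relative entropy $F$. Let $m$ and $C$ be its mean and covariance. The Gaussian $N(m,C)$ has the same cross-entropy with $P$ and at least the same entropy, so its relative entropy is at most $F$.

Under the exact posterior, $Y=v_i^Tw$ is positive, and $G(a)=\Pr\{Y>a\}$ is log-concave (Prékopa, 1973) with $G(0)=1$. Hence $G(a+b)\le G(a)G(b)$ for $a,b\ge0$. Integrating over $a$ and $b$ gives $\mathrm E[Y^2]/2\le(\mathrm E Y)^2$, that is, $v_i^TCv_i\le(v_i^Tm)^2$. This proves the first part.

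For the second, insert $m=\tau w_*/\gamma$ and $C=\tau^2I$ into (2), with $\tau^2=d/(d+\gamma^{-2})$. ∎

### 1.3 The PAC-Bayesian Theorem

For a distribution $Q$ over latent functions, let $\mathrm{emp}(S,Q)$ and $\mathrm{gen}(Q)$ be the expected training and generalisation errors of the Gibbs classifier $\operatorname{sgn}y(x)$, $y\sim Q$. We write $P$ for the prior process as well, and $\mathrm D_{\mathrm{Ber}}$ for the relative entropy between Bernoulli variables.

**Theorem 1 (McAllester, 1999; Seeger, 2002)** *For any data distribution and $\delta\in(0,1)$, with probability at least $1-\delta$ over an i.i.d. sample of size $n$, every $Q$ satisfies*
$$\mathrm D_{\mathrm{Ber}}[\mathrm{emp}(S,Q)\,\|\,\mathrm{gen}(Q)]\le\frac1n\Big(\mathrm D[Q\,\|\,P]+\log\frac{n+1}\delta\Big).$$

Since $\mathrm D_{\mathrm{Ber}}[q\,\|\,p]\ge(p-q)^2/(2p)$ for $p\ge q$, this implies
$$\mathrm{gen}(Q)\le2\,\mathrm{emp}(S,Q)+\frac2n\Big(\mathrm D[Q\,\|\,P]+\log\frac{n+1}\delta\Big). \tag{3}$$

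## 2. A Sparse Greedy Method which Revisits its Sites

We describe the method for an arbitrary set $\mathcal V\subset\mathbb R^d\setminus\{0\}$. It uses inner products only, and its kernel form follows in Section 3.1. Throughout,
$$\varepsilon=1/6400,\qquad\lambda=3/\varepsilon .$$

### 2.1 Sites, Leverages and Multipliers

The state is a list of *sites*, which is initially empty. Site $j$ has a vector $u_j\in\mathcal V$, a *width* $b_j>0$ and a *multiplier* $\alpha_j>0$. Several sites may share a vector. Each site is either *live* or *retired*, and $L$ denotes the set of live sites. Define
$$H=I+\sum_{j\in L}\frac{u_ju_j^T}{b_j^2},\qquad\Sigma=H^{-1},\qquad\sigma(v)=\sqrt{v^T\Sigma v},\qquad a=\sum_{\text{all } j}\alpha_ju_j .$$
A retired site contributes no precision, but its multiplier is frozen and remains in $a$.

For a live site, define the *leverage* $\ell_j$ and the *imbalance* $z_j$ by
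$$\ell_j=\frac{\sigma(u_j)^2}{b_j^2},\qquad\rho_j=\frac{\ell_j}{\alpha_jb_j},\qquad z_j=\log\rho_j .$$
The Gaussian approximation is $N(\mu,\Sigma)$, where
$$\mu=\Sigma\Big(\lambda a+\sum_{j\in L}\nu_j\frac{u_j}{b_j}\Big),\qquad\nu_j=\rho_j(1+\tanh z_j)=\frac{2\rho_j^3}{1+\rho_j^2}. \tag{4}$$

The multipliers have the following purpose. An observation says only that $u_j^Tw$ is positive, whereas a Gaussian site also asserts that $u_j^Tw$ is not much larger than $b_j$. This second assertion needs support. In the version space, the numbers $\alpha_ju_j^Tw$ are positive and sum to $a^Tw$, so they cannot be large on average if $a$ is short. The method keeps $\alpha_jb_j$ close to $\ell_j$, which turns out to be the amount of support that site $j$ requires.

### 2.2 The Update Rules

Each step applies the first of the following rules whose condition holds. Ties between sites are broken by order of creation.

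- **(a)** If some live site has $z_j>1/4$, take a live site with the largest $z_j$. If $\ell_j\le\varepsilon$, *retire* it. Otherwise *rescale* it by $b_j\leftarrow e^{1/100}b_j$.
- **(b)** If some live site has $\ell_j\le\varepsilon$, retire it.
- **(c)** If some live site has $z_j<-1/4$, take a live site with the smallest $z_j$, and rescale it by $b_j\leftarrow e^{-1/100}b_j$.
- **(d)** Otherwise the state is called *balanced*. Choose $v\in\mathcal V$ with $v^T\mu\le4\sigma(v)$, and stop if there is none. To *include* $v$, set
$$b=20\,\sigma(v),\qquad\alpha=\frac1{401\,b},\qquad\alpha_j\leftarrow\alpha_j-\alpha\,\frac{u_j^T\Sigma v}{b_j^2}\quad(j\in L), \tag{5}$$
and then add a live site with vector $v$, width $b$ and multiplier $\alpha$.

Every step changes $H$ by a matrix of rank one. There is no inner optimisation.

### 2.3 Main Result

Let $h(z)=1-z-\log\cosh z$, and define the *potential* of a state by
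$$\Psi=\frac12\log|H|+\sum_{j\in L}\ell_j\,h(z_j)-\frac\lambda2\|a\|^2-4\varepsilon|L|. \tag{6}$$
The initial state has $\Psi=0$. From here on, $c$ denotes a universal constant which may change between statements.

**Theorem 2 (Number of site updates)** *Suppose that $\Gamma(\mathcal V)<\infty$, and let the vectors in rule (d) be chosen in any admissible way. Then all multipliers stay positive. After any $T$ steps, of which $k$ are inclusions,*
$$k\le1000\,\Psi,\qquad T\le5\cdot10^6\,\Psi,\qquad\Psi\le\Gamma(\mathcal V).$$
*In particular, the method stops, and then $v^T\mu>4\sigma(v)$ for all $v\in\mathcal V$. In every balanced state and for every $\theta\ge1$,*
$$\mathrm D[N(\theta\mu,\Sigma)\,\|\,P]\le c\,\theta^2\,\Psi. \tag{7}$$

The proof has two parts. The inequality $\Psi\le\Gamma(\mathcal V)$ holds in every state, however far it is from balance. And each of the four rules increases $\Psi$ by at least a fixed amount. Revising an old site therefore counts as progress, just as including a new one does.

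## 3. Applications

### 3.1 Sparse Greedy Gaussian Process Classification

Run the method on $\mathcal V_S$. In rule (d), choose the point with the smallest normalised margin $v_i^T\mu/\sigma(v_i)$, breaking ties by the smallest index. The *active set* $J\subset\{1,\dots,n\}$ consists of the points included at least once.

By (4), $\mu=\sum_{i\in J}\beta_iv_i$ for some coefficients $\beta_i$. Let $p_i$ be the sum of $b_j^{-2}$ over the live sites of point $i$, and put $\Pi=\operatorname{diag}\big(p_i/(1+s^2p_i)\big)_{i\in J}$. We integrate out the noise coordinates and extend to other inputs by the prior conditional distribution. The result is a Gaussian process $Q$ with predictive mean and variance
$$\mu_Q(x)=\sum_{i\in J}\beta_it_iK(x_i,x),$$
$$\sigma_Q^2(x)=K(x,x)-k_J(x)^T\Pi^{1/2}\big(I+\Pi^{1/2}K_J\Pi^{1/2}\big)^{-1}\Pi^{1/2}k_J(x).$$
Here $k_J(x)=(K(x_i,x))_{i\in J}$, and $K_J$ is the kernel matrix on $J$. These expressions have the same form as for the IVM.

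**Theorem 3 (Sparse greedy GP classification)** *Take any kernel, any $s\ge0$ and any sample with $F<\infty$. Put $\Gamma=\Gamma(\mathcal V_S)$, so that $\Gamma\le F$.*

1. *The method stops with $|J|\le1000\,\Gamma$, after $O(n\Gamma)$ kernel evaluations and $O(n\Gamma^2)$ arithmetic operations.*
2. *Every $i\notin J$ satisfies $t_i\mu_Q(x_i)>4(\sigma_Q^2(x_i)+s^2)^{1/2}$. If $s=0$, so does every $i\in J$.*
3. *$\mathrm D[Q\,\|\,P]\le c\,\Gamma$.*
4. *The final potential satisfies $\Psi\le F\le c\,\Psi\log(2n)$.*

**Proof** Theorem 2 bounds $|J|$ and the number of steps. To bound the cost of a step, let $V_J$ have the columns $v_i$, $i\in J$. We store:

- a $|J|\times|J|$ matrix $M$ with $\Sigma=I-V_JMV_J^T$;
- the coefficients of $a$ with respect to $V_J$;
- all $n$ values $\sigma(v_i)^2$;
- the rows of the Gram matrix indexed by $J$.

For $i\in J$, the coefficients of $\Sigma v_i$ cost $O(|J|^2)$, and its inner products with $v_1,\dots,v_n$ cost $O(n|J|)$. These suffice for (5) and for the Sherman–Morrison update of $M$ and the variances. The coefficients of $\mu$ and all $v_i^T\mu$ have the same cost. Scanning the sites costs $O(k)$. A step therefore costs $O(nk)$, which proves part 1.

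If $i\notin J$, the $i$-th noise coordinate is still an independent standard normal variable. So $v_i^T\mu=t_i\mu_Q(x_i)$ and $\sigma(v_i)^2=\sigma_Q^2(x_i)+s^2$. For $s=0$ these identities hold for all $i$. Part 2 now follows from the stopping condition.

The relative entropy of the processes equals that of their marginals on the training inputs (Seeger, 2002, Section 2.2). Marginalisation does not increase relative entropy, so (7) gives part 3.

For part 4, we have $\Psi\le\Gamma\le F$. Let $\theta^2=\max\{1,\log(2n)/8\}$. Under $N(\theta\mu,\Sigma)$, each constraint in (1) fails with probability at most $e^{-8\theta^2}\le1/(2n)$, so the version space has probability at least $1/2$. Data processing for its indicator gives
$$\mathrm D[N(\theta\mu,\Sigma)\,\|\,P]\ge F/2-\log2 .$$
Combine this with (7) and with $\Psi\ge1/1000$, which holds because there is at least one inclusion. ∎

#### 3.1.1 Generalisation Error Bounds

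Let $Q_\theta$ be the process $Q$ with its mean multiplied by $\theta$.

**Theorem 4 (Generalisation)** *Fix the kernel, $s\ge0$ and $\delta\in(0,1)$. For any data distribution, each of the following statements holds with probability at least $1-\delta$ over an i.i.d. sample of size $n$.*

1. *If $F<\infty$, the Bayes classifier $\operatorname{sgn}\mu_Q(x)$ has generalisation error at most*
$$\frac{3|J|+4\log(1/\delta)}n\le\frac{3000\,F+4\log(1/\delta)}n .$$
2. *If $F<\infty$ and $\theta^2=\max\{1,(\log n)/8\}$, the PAC-Bayesian bound (3) holds for $Q_\theta$, and its value is at most $c\,(F\log(2n)+\log(1/\delta))/n$.*

**Proof** Part 1 is a stable compression bound (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2023). We include a short derivation.

For $U\subset\{1,\dots,n\}$, let $f_U$ be the classifier obtained from the subsample indexed by $U$, or a fixed classifier if that run does not stop. Let $e_U$ be its generalisation error. Put $X_U=(1-e_U)^{-(n-|U|)}$ if $e_U<1$ and $f_U$ is correct on all points outside $U$, and put $X_U=0$ otherwise. Then $\mathrm E X_U\le1$. By Markov's inequality, $2^{-n}\sum_UX_U\le1/\delta$ with probability at least $1-\delta$.

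The claim is trivial if $|J|>n/2$, so assume that $|J|\le n/2$. Removing points outside $J$ does not change the run. Hence every $U\supset J$ yields the final classifier, which is correct outside $J$. Its error $e_J$ is almost surely below one: for each fixed proper subset $U$, a classifier $f_U$ with $e_U=1$ is correct outside $U$ with probability zero. Therefore
$$\frac1\delta\ge2^{-n}\Big(1+\frac1{1-e_J}\Big)^{n-|J|}\ge2^{-|J|}(1-e_J)^{-(n-|J|)/2}\ge2^{-|J|}\exp(ne_J/4).$$
Taking logarithms proves part 1.

For part 2, Theorem 3 gives $\mathrm{emp}(S,Q_\theta)\le(|J|+1)/n$, and (7) gives $\mathrm D[Q_\theta\,\|\,P]\le c\,\theta^2F$. Insert these into (3) and use $F\ge\log2$. ∎

### 3.2 On-line Prediction

Theorem 2 allows the included vectors to be chosen by an adversary. In the on-line setting we keep the state balanced and predict $\operatorname{sgn}\mu_Q(x)$. After a mistake, we include the example and apply rules (a)–(c) until the state is balanced again.

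**Corollary 1** *On any finite sequence with negative log evidence $F<\infty$, this learner makes at most $1000\,F$ mistakes. Each prediction takes $O(F)$ kernel evaluations, and all updates together take $O(F^3)$ operations.*

*For the linear kernel on $\mathbb R^d$ with $s=0$, and any sequence separable with normalised margin $\gamma$, it makes at most*
$$500\,d\log\Big(1+\frac1{d\gamma^2}\Big) \tag{8}$$
*mistakes, without knowing $\gamma$. For $d\ge2$ and $\gamma\le1/4$, the bound (8) is optimal among deterministic learners up to a universal factor.*

**Proof** The noise coordinate of a new example has mean zero. A mistake therefore means that $v^T\mu\le0$, so the example is admissible in rule (d). Theorem 2 and Lemma 1 bound the number of mistakes. The implementation in Section 3.1, restricted to the included points, costs $O(k^2)$ per step.

The lower bound is the usual bisection argument. Put
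$$m=\min\{d-1,\lfloor1/(16\gamma^2)\rfloor\},\qquad p=\lfloor\log_2(1/(2\gamma\sqrt m))\rfloor\ge1 .$$
Consider targets $(w_1,\dots,w_m,1)$ with $|w_j|\le m^{-1/2}$. The adversary bisects the range of each $w_j$ a total of $p$ times, by presenting $(e_j,-\tau)$ at the current midpoint $\tau$ and contradicting the learner. It then places each $w_j$ at the centre of its remaining interval. The normalised margin is at least $2^{-p-1}m^{-1/2}\ge\gamma$. The learner has made $mp$ mistakes, which is of the order of (8) for either value of the minimum defining $m$. ∎

### 3.3 Convex Feasibility

A *separation oracle* for a convex set $\mathcal K\subset\mathbb R^d$ receives a point $x$. It either confirms that $x\in\mathcal K$, or returns a unit vector $g$ with $g^T(x'-x)\ge0$ for all $x'\in\mathcal K$.

**Theorem 5 (Cutting-plane method)** *Suppose that $\mathcal K$ contains a ball of radius $r>0$ whose centre has norm at most $R$, where $R\ge r$ is known. Put*
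$$N=500\,(d+1)\log\Big(1+\frac{10R^2}{(d+1)\,r^2}\Big).$$
*A deterministic algorithm finds a point of $\mathcal K$ with at most $N+1$ oracle calls. It stores $O(d^2)$ real numbers, and uses $O(d^2N)$ arithmetic operations, comparisons and square roots.*

**Proof** Run the method in $\mathbb R^{d+1}$. In a balanced state, write $\mu=(\mu',\mu_0)$ with $\mu_0\in\mathbb R$.

- If $\mu_0\le0$, include $v=(0,1)$.
- If $\mu_0>0$, query $x=R\mu'/\mu_0$. Unless $x\in\mathcal K$, include $v=(g,q)$ with $q=-g^Tx/R$.

In both cases $v^T\mu\le0$, so $v$ is admissible.

Let $x_*$ be the centre of the ball and put $w=(x_*/R,1)$, so that $\|w\|\le\sqrt2$. A vector of the second kind satisfies $v^Tw=g^T(x_*-x)/R\ge r/R$, and in particular $q\ge-1$. If $q\le2$, then $\|v\|\le\sqrt5$. If $q>2$, then $v^Tw\ge q-1\ge\|v\|/\sqrt5$. A vector of the first kind has $v^Tw=\|v\|=1$. So every included vector has normalised margin at least $r/(\sqrt{10}R)$ with respect to $w/\|w\|$. By Lemma 1 and Theorem 2, there are at most $N$ inclusions and $O(N)$ steps.

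We store $\Sigma$, $a$ and the live sites explicitly. The leverages sum to $\operatorname{tr}(I-\Sigma)\le d+1$, and all of them exceed $\varepsilon$ just before an inclusion. Hence $|L|\le(d+1)/\varepsilon+1$ at all times. A step consists of a Sherman–Morrison update and a bounded number of products of a vector with $\Sigma$ or with the matrix of live vectors. These products also update the leverages and multipliers. Each step therefore costs $O(d^2)$. ∎

The standard reduction gives the same bounds for convex minimisation. Let $f$ be convex and 1-Lipschitz on $\mathbb R^d$, with a minimiser of norm at most $R$. The set $\{f\le\min f+r\}$ contains a ball of radius $r$, and a negative subgradient separates it from any point outside. The best of the first $N+1$ queries is therefore $r$-optimal.

## 4. Comparison with Earlier Results

### 4.1 Sparse Kernel Classifiers

The schemes of Csató and Opper (2002), Lawrence et al. (2003) and Henao and Winther (2012) select points by heuristic scores, and some of them also delete points. We know of no bound on the active set size they need in terms of the evidence. The guarantees of Burt, Rasmussen and van der Wilk (2020) concern regression and depend on the spectrum of the kernel. The bounds of Seeger (2002) and of Paccagnan, Campi and Garatti (2023) are evaluated after training.

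The *existence* of an active set of size $O(F)$ follows from the classical halving argument (see Littlestone and Warmuth, 1994). Including a point which the exact Bayes voting rule misclassifies at least halves the evidence of the active set. Following this rule requires repeated integration or sampling over the version space. Theorem 3 replaces these computations by $O(F)$ rank-one updates.

The perceptron (Novikoff, 1962) and the second-order perceptron (Cesa-Bianchi, Conconi and Gentile, 2005) have cheap kernel implementations, but their mistake bounds grow polynomially in $1/\gamma$. By Lemma 1, $\Gamma$ is never larger than the perceptron bound on separable data, and it is logarithmic in $1/\gamma$ in fixed dimension.

### 4.2 Cutting-Plane Methods

The link between cutting planes and mistake bounds is due to Maass and Turán (1994). Table 1 gives the orders of the main bounds when $R/r\ge d\ge2$. In this range, $d\log(R/r)$ oracle calls are necessary up to a constant (Nemirovski and Yudin, 1983).

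| Method | Oracle calls | Total arithmetic | Deterministic |
|---|---|---|---|
| Ellipsoid method | $d^2\Lambda$ | $d^4\Lambda$ | yes |
| Vaidya (1996) | $d\Lambda$ | $d\,\mathrm{MM}(d)\,\Lambda$ | yes |
| Lee, Sidford and Wong (2015) | $d\Lambda$ | $d^3\Lambda^{O(1)}$ | no |
| Jiang et al. (2020) | $d\Lambda$ | $d^3\Lambda$, using fast matrix multiplication | no |
| Theorem 5 | $d\Lambda$ | $d^3\Lambda$, using matrix-vector products | yes |

Table 1: Convex feasibility. Here $\Lambda=\log(R/r)$, and $\mathrm{MM}(d)$ is the cost of multiplying two $d\times d$ matrices.

We also always have $N\le5000R^2/r^2$. The same algorithm thus attains the dimension-free query complexity of subgradient descent.

## 5. Discussion

We have shown that a greedy sequence of single-site updates attains the order of the classical evidence guarantees for exact Bayesian classification. The length of the sequence is itself bounded by a multiple of the negative log evidence, and the size of the active set need not be chosen in advance.

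Several ingredients are borrowed:

- The log-determinant as a measure of progress, the inclusion of constraints at a small fixed leverage and the removal of those with low leverage come from Vaidya (1996).
- Updating weights only after they have drifted goes back to Karmarkar (1984). Atkinson and Vaidya (1995) keep reference slacks in a cutting-plane method.
- The balance condition resembles the fixed-point equation for Lewis weights (see Cohen and Peng, 2015).
- Short positive combinations of constraints drive rescaling algorithms (see Dadush, Végh and Zambelli, 2020).
- The convexity used in Lemma 2 is familiar from the rank-one Brascamp–Lieb inequality (Barthe, 1998).

The new element is the potential (6), with the rules which increase it. Volumetric methods must stay near the minimiser of a barrier. Each move then changes all slacks, and the leverages have to be recomputed or estimated. Our potential is a valid lower bound in every state. We can therefore change one width at a time and maintain all leverages exactly.

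### 5.1 Future Work

The constants were chosen to keep the proof short and are far too large for numerical use. We report no experiments and do not analyse rounding errors. Replacing the fixed step sizes by line searches on $\Psi$ is a natural first step towards a practical method.

Our guarantees concern classification, sparsity and the order of the log evidence. They do not say that $Q$ is close to the exact posterior or that its probabilities are calibrated. If a constant fraction of the labels is noisy, $F$ is of order $n$ and the bounds in terms of $F$ can be vacuous. Logit noise is not covered, because it penalises outliers linearly and would require a different treatment of the multipliers. Whether the original IVM satisfies any comparable guarantee remains open.

## Appendix A. Proof of the Main Result

Since $\Sigma H\Sigma=\Sigma$, every vector $v$ satisfies
$$\|\Sigma v\|^2+\sum_{j\in L}\frac{(u_j^T\Sigma v)^2}{b_j^2}=\sigma(v)^2. \tag{9}$$
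For live sites put $W_{ij}=u_i^T\Sigma u_j/(b_ib_j)$, so that $W_{ii}=\ell_i$ and $0\preceq W\preceq I$. By (9) and the Cauchy–Schwarz inequality,
$$0<\ell_i<1,\qquad\sum_{j\in L}W_{ij}^2\le\ell_i,\qquad W_{ij}^2\le\ell_i\ell_j. \tag{10}$$

The function $h$ satisfies
$$h'(z)=-1-\tanh z,\qquad h''(z)\ge-1,\qquad h(z)\le\min\{1-z,\ 1+\log2\}.$$
Define
$$\omega(z)=-h(z)-h'(z)=z+\log\cosh z+\tanh z .$$
Then $\omega(0)=0$ and $\omega'(z)=2+\tanh z-\tanh^2z\in(0,9/4]$. Also, $-\omega(-z)\le2z$ for $z\ge0$. With $\alpha_j$ and $b_j$ held fixed,
$$\frac{\partial}{\partial\ell_j}\big[\ell_jh(z_j)\big]=-\omega(z_j). \tag{11}$$

**Lemma 2 (Upper bound)** *Every state with positive multipliers has $\Psi\le\Gamma(\mathcal V)$.*

**Proof** Let $N(m,C)$ satisfy the constraints in the definition of $\Gamma(\mathcal V)$. Put $m_j=u_j^Tm>0$ and $D_0=\frac12(\operatorname{tr}C-d-\log|C|)$.

By the Cauchy–Binet formula, $|H|$ is a polynomial in the $b_j^{-2}$ with non-negative coefficients. Hence $\frac12\log|H|$ is a convex function of the variables $\log b_j$. Its partial derivatives are $-\ell_j$. Let $H'$ be the matrix for the widths $b_j'=m_j/\sqrt{\ell_j}$. Convexity gives
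$$\tfrac12\log|H|\le\tfrac12\log|H'|+\sum_{j\in L}\ell_j\log\frac{m_j}{b_j\sqrt{\ell_j}} .$$
From $\log|CH'|\le\operatorname{tr}(CH')-d$ and $u_j^TCu_j\le m_j^2$, we obtain
$$\tfrac12\log|H'|\le D_0+\tfrac12\sum_{j\in L}\ell_j .$$
Add $\sum_j\ell_jh(z_j)\le\sum_j\ell_j\big(1+\log(\alpha_jb_j/\ell_j)\big)$. The widths cancel, leaving
$$\tfrac12\log|H|+\sum_{j\in L}\ell_jh(z_j)\le D_0+\sum_{j\in L}\ell_j\Big(\log\frac{e^{3/2}\alpha_jm_j}{\ell_j\sqrt\varepsilon}+\frac12\log\frac\varepsilon{\ell_j}\Big).$$
Since $\log x\le x/e$, the last sum is at most
$$\sqrt{e/\varepsilon}\,\sum_{j\in L}\alpha_jm_j+\frac{\varepsilon|L|}{2e}.$$
Retired sites also have $\alpha_jm_j>0$, so $\sum_{j\in L}\alpha_jm_j\le a^Tm$. As $\lambda\ge e/\varepsilon$, we have
$$\sqrt{e/\varepsilon}\;a^Tm\le\tfrac\lambda2\|a\|^2+\tfrac12\|m\|^2 .$$
Substituting into (6) gives $\Psi\le D_0+\frac12\|m\|^2=\mathrm D[N(m,C)\,\|\,P]$. ∎

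**Lemma 3 (Rescaling)** *A rescaling under rule (a) or (c) increases $\Psi$ by at least $\varepsilon/640$.*

**Proof** Let $i$ be the site. In both cases $\ell_i>\varepsilon$ before the step. Write a dot for the derivative with respect to $\log b_i$. From $\dot\Sigma=2\Sigma u_iu_i^T\Sigma/b_i^2$ we get
$$\dot\ell_i=2\ell_i^2-2\ell_i,\qquad\dot z_i=2\ell_i-3,$$
and, for $j\ne i$,
$$\dot\ell_j=2W_{ij}^2,\qquad\dot z_j=2W_{ij}^2/\ell_j\in[0,2\ell_i].$$
In particular,
$$|\dot z_i|\le3,\qquad0\le\dot z_j-\dot z_i\le3,\qquad|\dot\ell_i|\le2\ell_i. \tag{12}$$

The log-determinant contributes $-\ell_i$ to $\dot\Psi$. The explicit dependence of $z_i$ on $b_i$ contributes $-\ell_ih'(z_i)$. The changes of the leverages are covered by (11). Together,
$$\dot\Psi=\ell_i\tanh z_i+2\Big(\ell_i\,\omega(z_i)-\sum_{j\in L}W_{ij}^2\,\omega(z_j)\Big). \tag{13}$$

Consider rule (a), after $\log b_i$ has increased by $\tau\in[0,1/100]$. Initially $z_i$ was maximal and exceeded $1/4$. By (12), we now have $z_i\ge1/4-3\tau>0$ and $z_j\le z_i+3\tau$ for all $j$. Thus $\omega(z_j)\le\omega(z_i)+27\tau/4$, and the right-hand side is positive. By (10), the bracket in (13) is at least $-27\tau\ell_i/4$. Hence $\Psi$ increases at a rate of at least
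$$\ell_i\big(\tanh(1/4-3\tau)-13.5\,\tau\big)\ge0.98\,\varepsilon\,(0.244-16.5\,\tau). \tag{14}$$

Consider rule (c), after $\log b_i$ has decreased by $\tau$. Now $z_i\le-1/4+3\tau<0$ and $z_j\ge z_i-3\tau$. Thus $\omega(z_j)\ge\omega(z_i)-27\tau/4$, and the right-hand side is negative. The bracket in (13) is at most $27\tau\ell_i/4$, so the rate of increase $-\dot\Psi$ is again bounded below by (14).

The integral of the right-hand side of (14) over $[0,1/100]$ exceeds $\varepsilon/640$. ∎

**Lemma 4 (Retirement)** *A retirement under rule (a) or (b) increases $\Psi$ by at least $\varepsilon$.*

**Proof** Let $i$ be the site, so that $\ell_i\le\varepsilon$. Under either rule, all live sites have $z_j\le\bar z$, where $\bar z=\max\{z_i,1/4\}$.

The vector $a$ does not change. The term $\frac12\log|H|$ decreases by $-\frac12\log(1-\ell_i)\le0.51\,\ell_i$.

For $j\ne i$, the Sherman–Morrison formula shows that $\ell_j$ increases by $W_{ij}^2/(1-\ell_i)$. By (10), these increases sum to at most $\ell_i$, and each $z_j$ increases by at most $-\log(1-\ell_i)\le2\varepsilon$. By (11), the terms $\ell_jh(z_j)$ of the remaining sites decrease in total by at most $\ell_i(\omega(\bar z)+4.5\,\varepsilon)$.

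We also lose the term $\ell_ih(z_i)$. If $\bar z=z_i$, then $h(z_i)+\omega(\bar z)=1+\tanh z_i\le2$. Otherwise
$$h(z_i)+\omega(\bar z)\le1+\log2+9/16<2.3 .$$
The total loss is therefore less than $3\ell_i\le3\varepsilon$, while the last term of (6) increases by $4\varepsilon$. ∎

**Lemma 5 (Inclusion)** *An inclusion keeps all multipliers positive and increases $\Psi$ by at least $1/1000$.*

**Proof** The state is balanced, so $|z_j|\le1/4$ and $\ell_j>\varepsilon$ for all $j\in L$. Put
$$\kappa=\frac{\sigma(v)^2}{b^2}=\frac1{400},\qquad\ell=\alpha b=\frac\kappa{1+\kappa}=\frac1{401},\qquad q_j=\frac{u_j^T\Sigma v}{b_jb}.$$
By (9) and the Cauchy–Schwarz inequality,
$$\frac{\|\Sigma v\|^2}{b^2}+\sum_{j\in L}q_j^2=\kappa,\qquad q_j^2\le\kappa\,\ell_j. \tag{15}$$
We split the update into two stages.

*First stage: the multipliers.* Apply (5) and add $\alpha v$ to $a$, keeping $H$ and $L$ fixed. The vector $a$ changes by
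$$\alpha v-\alpha(H-I)\Sigma v=\alpha\Sigma v .$$
Each live $\alpha_j$ is multiplied by $1+\zeta_j$, where
$$\zeta_j=-\frac{\ell\,q_j\rho_j}{\ell_j},\qquad|\zeta_j|\le\ell\,e^{1/4}\sqrt{\kappa/\varepsilon}<0.013 .$$
So the multipliers stay positive, and $z_j$ becomes $z_j-\log(1+\zeta_j)$.

For $|\zeta|\le0.013$ we have $\log(1+\zeta)\ge\zeta-0.51\,\zeta^2$ and $\log^2(1+\zeta)\le1.02\,\zeta^2$. Using $h''\ge-1$ and $0<1+\tanh z_j\le1.25$, we find
$$h\big(z_j-\log(1+\zeta_j)\big)\ge h(z_j)+(1+\tanh z_j)\,\zeta_j-1.2\,\zeta_j^2 .$$
By the definition (4) of $\mu$, the first-order terms in the change of $\Psi$ sum to
$$\sum_{j\in L}\ell_j(1+\tanh z_j)\,\zeta_j-\lambda\alpha\,a^T\Sigma v=-\alpha\,v^T\mu\ge-4\alpha\,\sigma(v)=-0.2\,\ell .$$
Since $\rho_j^2\le1.65$ and $\lambda/2=1.5/\varepsilon$, equation (15) bounds the second-order loss by
$$1.2\sum_{j\in L}\ell_j\zeta_j^2+\frac\lambda2\alpha^2\|\Sigma v\|^2\le\frac{2\ell^2}\varepsilon\Big(\sum_{j\in L}q_j^2+\frac{\|\Sigma v\|^2}{b^2}\Big)=32\,\ell^2\le0.08\,\ell .$$

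*Second stage: the precision.* Add $vv^T/b^2$ to $H$ and make the new site live. The term $\frac12\log|H|$ increases by $\frac12\log(1+\kappa)\ge\ell/2$. The new site has leverage $\kappa/(1+\kappa)=\ell$ and imbalance zero, so it contributes $\ell\,h(0)=\ell$.

Each old leverage decreases by $q_j^2/(1+\kappa)$. By (15), these decreases sum to at most $\ell$, and no leverage shrinks by more than a factor $1+\kappa$. During this change, every imbalance therefore stays above $-1/4-0.013-\kappa>-0.27$. By (11) and $-\omega(-0.27)\le0.54$, the old sites lose at most $0.54\,\ell$ in total. The last term of (6) decreases by $4\varepsilon\le0.251\,\ell$.

Altogether, $\Psi$ increases by at least
$$(1.5-0.2-0.08-0.54-0.251)\,\ell=\frac{0.429}{401}>\frac1{1000}.$$
∎

**Proof of Theorem 2** Only inclusions change the multipliers, so they stay positive by Lemma 5. The potential starts at zero. Lemmas 3–5 give $k\le1000\,\Psi$ and $T\le(640/\varepsilon)\Psi\le5\cdot10^6\,\Psi$, and Lemma 2 gives $\Psi\le\Gamma(\mathcal V)$. Hence the method stops, which it can only do in rule (d).

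It remains to prove (7). No step increases $\log|H|$ by more than $1/50$, so $\log|H|\le T/50$. From $\Psi\ge0$ and $h<2$ we obtain
$$\tfrac\lambda2\|a\|^2\le T/100+2k .$$
In a balanced state, $\nu_j\le2$ for all live $j$. Since $\Sigma^2\preceq\Sigma\preceq I$ and $W\preceq I$, equation (4) gives
$$\|\mu\|\le\lambda\|a\|+(\nu^TW\nu)^{1/2}\le\lambda\|a\|+2\sqrt k .$$
Thus both $\log|H|$ and $\|\mu\|^2$ are at most a universal constant times $\Psi$. Finally, (2) and $\operatorname{tr}\Sigma\le d$ give
$$\mathrm D[N(\theta\mu,\Sigma)\,\|\,P]\le\tfrac12\log|H|+\tfrac12\theta^2\|\mu\|^2,$$
and (7) follows. ∎

## Appendix B. Summary of the Notation

Logarithms are natural unless a base is shown. We write $|\cdot|$ for the determinant of a matrix and the size of a set, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order.

| Symbol | Meaning |
|---|---|
| $F$ | Negative log evidence of the exact model |
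| $\Gamma$ | Least relative entropy of a Gaussian with all normalised margins at least one |
| $L$, $J$ | Live sites; training points included at least once |
| $u_j$, $b_j$, $\alpha_j$ | Vector, width and multiplier of a site |
| $\ell_j$, $z_j$ | Leverage and imbalance of a live site |
| $\mu$, $\Sigma$, $H$ | Mean, covariance and precision of the approximation |
| $\Psi$ | Potential |
| $k$, $T$ | Number of inclusions; number of steps |
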